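# Coordinated Sampling of Unaggregated Streams: The Space Cost of Ignoring Arrival Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order sampling with hashed random numbers gives coordinated samples: equal data yield equal samples, and similar data yield similar samples. When each key's weight arrives in pieces, reservoir methods such as Priority-Based Aggregation lose this property. Linear sketches keep it, but use on the order of $\log^2 n$ bits per weighted draw from $n$ keys. We nearly determine the trade-off between these extremes for a single draw, on insertion-only streams of total weight up to $n^{\Theta(1)}$. The draw may report failure with constant probability, and shared hash functions are free.

We give a sampler using $O(\log n+\log^2(1/\delta))$ bits whose output changes under reordering with probability at most $\delta$. For $\delta\ge 1/n$, we prove that $\Omega(\log n+\log^2(1/\delta)/\log\log(1/\delta))$ bits are necessary. For $\delta\le n^{-\log\log n}$, the optimal space is $\Theta(\log^2 n)$.

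The lower bound method also gives a general theorem. If an $s$-bit insertion-only algorithm computes a function of the aggregates, with sufficiently small inverse-polynomial error on streams of sufficiently large polynomial length, then an $O(s)$-bit linear sketch simulates that function on a rescaled, slightly perturbed input.

**Keywords:** Order Sampling; Aggregation; Coordination; Linear Sketches; Lower Bounds

## 1 Introduction

### 1.1 Motivation

A stream presents items $(k,x)$, each with a key $k\in[n]$ and a positive weight $x$. Keys may repeat. The aggregate $X_k$ is the sum of the weights of key $k$, and $W=\sum_kX_k$.

If the aggregates are available, order sampling attaches a random number to each key and selects the keys with the largest ratio of weight to random number. When the random numbers come from a shared hash function, samples taken at different sites or times are *coordinated* [5, 7]. Two routers that see the same traffic report the same flows, and the overlap of two samples reflects the similarity of the data. Weighted MinHash rests on the same principle [19, 28].

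Duffield, Xu, Xia, Ahmed and Yu [12] set out to bring the advantages of order sampling to streams with repeated keys. Their Priority-Based Aggregation (PBA) keeps a persistent random number and a constant number of words for each cached key, and its estimates are unbiased. They contrast this with sketches, which pay an extra logarithmic factor in space.

PBA, however, ranks a key by the weight received since its last admission. Its sample therefore depends on the arrival order, even when the random numbers are hashed. Sampling from a linear sketch has no such dependence. This leaves a basic question. Can coordination be had with a constant number of words per draw, or is the overhead of sketches unavoidable?

### 1.2 Contribution and Summary of Results

The answer depends on the probability $\delta$ with which reordering may change the draw. In this summary the total weight is bounded by $n^{\Theta(1)}$, shared randomness is free, and a draw may report failure with constant probability.

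*A coordinated draw in a constant number of words.* Theorem 1 gives a sampler that uses $O(\log n+\log^2(1/\delta))$ bits. Up to an error of $\delta$ in total variation, it samples proportionally to the aggregates. If two normalized aggregate vectors are at $\ell_1$ distance $\eta$, their draws differ with probability $O(\eta\log(4/\eta)+\delta)$, whatever the two arrival orders. Thus $O(1)$ words suffice for $\delta=2^{-\sqrt{\log n}}$.

*Ignoring order forces linearity.* Theorem 2 applies to every function of the aggregates. An $s$-bit insertion-only algorithm that computes it with small inverse-polynomial error, on streams up to a suitable polynomial length, yields an integer linear sketch of $O(s)$ bits. The sketch reproduces the function on a rescaled and slightly perturbed input. The earlier reductions to linear sketches that we know of all need updates that can cancel one another.

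*A nearly matching lower bound.* Theorem 3 shows that one draw needs $\Omega(\log^2(1/\delta)/\log\log(1/\delta))$ bits when $\delta\ge1/n$, and $\Omega(\log^2n)$ bits when $\delta\le n^{-\log\log n}$. It assumes agreement between orderings only on average over the shared randomness. In particular, $O(1)$ words require $\log(1/\delta)=O(\sqrt{\log n\log\log n})$.

Section 2 reviews earlier work. Section 3 describes the sampler, and Section 4 states the linearity theorem and the lower bound. Section 5 collects the resulting costs, and Section 6 concludes. All proofs are in Section 7.

## 2 Related Work

Coordinated samples go back to Brewer, Early and Joyce [5]. Priority sampling [11] and consistent weighted sampling [19, 28] assume that each key arrives with its full weight. Sample and Hold [13], its adaptive forms [6], PBA [12] and Unbiased Space Saving [29] accept repeated keys, but do not guarantee agreement between orderings.

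Precision sampling [2, 23] scales each aggregate by a random number and finds the largest results with a linear sketch; see also [8]. Jayaram and Woodruff [20] obtain an $\ell_1$ sampler with $O(\log^2n)$ bits, constant failure probability and inverse-polynomial error, given free randomness. To our knowledge, this is the best published bound for a coordinated draw from an unaggregated stream. The matching lower bound in [23] uses deletions. Without deletions or coordination, reservoir sampling needs only $O(\log n)$ bits.

Insertion-only heavy hitter algorithms [3] find an $\ell_2$-dominant coordinate in $O(1)$ words with constant error, and could be combined with precision sampling. Lowering their error by repetition multiplies $\log n$ by $\log(1/\delta)$, whereas our dependence on $\delta$ is additive.

Our sampler uses several known devices. Its Poisson points are a form of the key duplication in [20]. Approximate counters [27] were placed inside sketches in [21]. A sketch controls admission to a key table in the multistage filters of [13]. Random thresholds are a standard tool for replicability [18].

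Li, Nguyen and Woodruff [25] showed that turnstile algorithms that are correct on extremely long streams can be replaced by linear sketches. Hosseini, Lovett and Yaroslavtsev [17] treat modular updates. Jiang, Liu and Yu [22] treat polynomial-length turnstile streams, including a smoothed version, and theirs is the closest statement to Theorem 2. Kallaugher and Price [24] show that such equivalences have limits.

Order-invariant streaming computations were related to mergeable ones in [14]. Pseudo-deterministic algorithms [15, 4, 16] must repeat their output on the same stream, but may depend on its order. Our lower bound borrows the geometric layering of Do Ba, Indyk, Price and Woodruff [10], and a leverage score argument of the kind used in [9].

## 3 Coordinated Order Sampling of Aggregates

### 3.1 Preliminaries

Weights are positive integers, and a stream has total weight $1\le W\le L$, where $n,L\ge2$ are known. Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm.

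An algorithm makes one pass and keeps $s$ bits of state between items. It can read a shared random *seed* $\omega$. It may also use private randomness, both a read-only string and fresh coin tosses. No randomness is charged to $s$. Streams are chosen independently of all randomness.

An algorithm is **$\delta$-stable** if, on any two orderings of the same items, runs with the same seed and independent private randomness give different outputs with probability at most $\delta$. The probability includes the choice of seed.

A **weighted sampler** returns a key or the failure symbol $\bot$. Its output must be within total variation distance $1/10$ of a law that gives each key $k$ probability $qX_k/W$, for some $q\ge1/2$. The symbol $\bot$ counts as an output in the definition of stability.

### 3.2 Algorithm Description

Fix $\delta\le1/10$. For a small constant $c$ and a large constant $C$, put
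$$\varepsilon=\frac{c\,\delta}{\log(nL)},\quad R=\lceil C\log(1/\varepsilon)\rceil,\quad D=\lceil\varepsilon^{-5}\rceil+1,\quad \Lambda=\lceil D\varepsilon^{-2}\rceil .$$
The seed supplies the following independent objects:

- for each key $k$, a rate-one Poisson process $\Gamma_{k,1}<\Gamma_{k,2}<\cdots$;
- for each *point* $p=(k,j)$, a uniform vector $\xi_p\in\{\pm R^{-1/2}\}^R$;
- a threshold $\theta$, uniform on $[0.9,0.95]$.

**The ideal draw.** Give $p=(k,j)$ the priority $\rho_p=X_k/\Gamma_p$. Let $p^*$ be the point of highest priority, and let $z=\sum_p\rho_p\xi_p$. This series converges almost surely because $\|\rho\|<\infty$. The ideal draw is the key of $p^*$ if
$$\langle\xi_{p^*},z\rangle\ge\theta\|z\|, \tag{1}$$
and is $\bot$ otherwise. The selected key maximizes $X_k/\Gamma_{k,1}$, so this is order sampling on the true aggregates. The other random variables only decide whether the winner is reported.

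**The streaming draw.** Let $v_p$ be $1/\Gamma_p$ rounded up to a multiple of $1/\Lambda$. Expand each item $(k,x)$ into the updates $((k,j),xv_{k,j})$ for $j=1,\dots,D$, in that order. The state has two parts.

The first is an approximate sketch $\hat z\in\mathbb R^R$. Each coordinate of $\sqrt R\,\hat z$ is the difference of two counters, one for positive and one for negative contributions. The counters are floating point numbers with $b+1$ significant bits, where $b=\lceil25\log(1/\varepsilon)\rceil$, in units of $1/\Lambda$. After each addition, a counter is rounded randomly to a neighboring representable value so as to preserve its expectation.

The second is a Misra–Gries table [26] with 1000 counters $c_p$. Such a table never overcounts, and it undercounts each point by at most $1/1001$ of the total weight it has received.

An update $(p,w)$ is processed as follows.

1. Add $w\xi_p$ to $\hat z$.
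2. If now $\langle\xi_p,\hat z\rangle\ge\|\hat z\|/10$, forward $(p,w)$ to the table.

At the end, return the key of a stored point $p$ that satisfies
$$c_p\ge\|\hat z\|/2\quad\text{and}\quad\langle\xi_p,\hat z\rangle\ge\theta\|\hat z\|. \tag{2}$$
Return $\bot$ if there is none, or if a register ever exceeded a fixed, sufficiently large polynomial in $nL/\varepsilon$.

The full sampler runs a constant number of independent copies and returns the first answer other than $\bot$. Let $f_\omega(X)$ be the same combination of their ideal draws.

### 3.3 Coordination and Estimation

**Theorem 1.** *Let $0<\delta\le1/10$. In the model of Section 3.1, the sampler uses $O(\log(nL)+\log^2(1/\delta))$ bits, and the following hold.*

*(i) There is $q\ge1/2$, independent of $X$, with $\Pr[f_\omega(X)=k]=qX_k/W$ for all $k$.*

*(ii) If $\eta=\|X/W-X'/W'\|_1$, then $\Pr[f_\omega(X)\ne f_\omega(X')]\le O(\eta\log(4/\eta))+\delta$.*

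*(iii) On every stream with aggregates $X$, the output equals $f_\omega(X)$ with probability at least $1-\delta/2$.*

*In particular, it is a $\delta$-stable weighted sampler.*

To estimate subset sums, run $m$ independent samplers and keep $W$ exactly. If $N_S$ draws fall in a key set $S$, estimate $X(S)=\sum_{k\in S}X_k$ by $WN_S/(qm)$. By (i) and (iii), the bias is at most $\delta W$ and the variance is at most $2W(X(S)+\delta W)/m$. Reordering changes at most $\delta m$ draws in expectation. Unlike the estimates of PBA, these are not claimed to be exactly unbiased.

## 4 Limits on Coordination

### 4.1 Linearity

The sampler keeps linear measurements to precision polynomial in $\delta$. The next theorem shows that linear measurements arise for any function of the aggregates. Throughout, $Q_0$ is a large absolute constant, $g$ is a standard Gaussian vector, and floors are taken coordinatewise.

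**Theorem 2.** *Let $Q\ge\max\{n,Q_0\}$ be an integer, and let $f$ be any function on $\mathbb Z^n$. Suppose an $s$-bit algorithm outputs $f(X)$ with probability at least $1-Q^{-40}$ on every insertion-only stream of at most $Q^{15}$ unit-weight items.*

*Then there are an integer matrix $A$ and a randomized decoder with the following properties. The matrix has at most $(2s+1)/\log Q$ rows, with entries of absolute value at most $Q^{10}$. For every $X\in\{0,\dots,Q-1\}^n$, the decoder's output on $AX$ is within total variation distance $Q^{-3}$ of $f(\tilde X)$, where*
$$\tilde X=\lfloor Q^{12}X+Q^{11}\mathbf 1+Q^{10}g\rfloor .$$

The vector $AX$ occupies $O(s)$ bits and can be maintained under deletions. With overwhelming probability, $Q^{-12}\tilde X$ is within $2/Q$ of $X$ in every coordinate. So, for problems that tolerate rescaling and this perturbation, an algorithm of this kind gains only a constant factor in space from the absence of deletions. The reduction is non-uniform: it does not charge for the matrix or for decoding.

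If the error is only $1/3$, a majority vote of $O(\log Q)$ copies gives the same conclusion with $O(s)$ rows. The perturbation cannot be omitted. The smallest key present is computable in $O(\log n)$ bits under insertions, but a linear sketch that determines it determines every subset of $[n]$, by repeated subtraction.

### 4.2 The Cost of Stability

Theorem 2 does not apply to $\delta$-stable algorithms. Their target function depends on the seed, and each seed may have exceptional inputs on which the output depends heavily on order. What survives is an infinitesimal form of linearity, valid at each fixed input for most seeds. This is enough for the lower bound.

**Theorem 3.** *Let $Q\ge Q_0$ and $1\le J\le\log Q$ be integers, with $n\ge Q$, $L\ge Q^{15}$ and $\delta\le Q^{-40J}$. Consider a $\delta$-stable algorithm that outputs one key or $\bot$. Suppose that whenever $X_k\ge 0.9W$, it outputs $k$ with probability at least $1/3$. Then*
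$$s=\Omega\!\left(\frac{J\log^2Q}{J+\log\log Q}\right).$$
*The hypotheses are needed only for unit-weight streams.*

Every weighted sampler meets the accuracy hypothesis, since $0.9/2-0.1>1/3$.

## 5 Computational and Storage Costs

Let $L=n^{\Theta(1)}$, $\delta\le 1/10$ and $\ell=\log(1/\delta)$. The least space for a $\delta$-stable weighted sampler is bounded as follows.

| Range | Lower bound | Upper bound |
|---|---|---|
| $\ell\le\sqrt{\log n}$ | $\Omega(\log n)$ | $O(\log n)$ |
| $\sqrt{\log n}\le\ell\le\log n$ | $\Omega(\log n+\ell^2/\log\ell)$ | $O(\ell^2)$ |
| $\ell\ge\log n\log\log n$ | $\Omega(\log^2n)$ | $O(\log^2n)$ |

One-item streams force $2^s\ge n/3$, which gives the $\log n$ terms. For the second row, apply Theorem 3 with $J=1$ and $Q=\lfloor\min\{n,L^{1/15},\delta^{-1/40}\}\rfloor$. For the third, take $J=\lfloor\log\log n\rfloor$ and $Q=\lfloor\min\{n^{1/40},L^{1/15}\}\rfloor$.

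The first two upper bounds are Theorem 1. The third is the linear sketch of [20], which is $0$-stable when all of its randomness is in the seed. Our sampler performs $O(DR)=\mathrm{poly}(\log(nL)/\delta)$ counter operations per item. We have not optimized this time.

## 6 Conclusions

With free shared hashing and a constant failure probability, a coordinated weighted draw from an unaggregated stream fits in a constant number of words. Its disagreement probability can then be $2^{-\sqrt{\log n}}$, but cannot be polynomially small. Once the disagreement probability is at most $n^{-\log\log n}$, linear sketches are optimal.

Two questions remain open. The bounds in the middle range differ by a factor of up to $\log\log(1/\delta)$. Also, Theorem 3 concerns a single draw, and we have not shown that $m$ draws cost $m$ times as much.

## 7 Proofs of the Theorems

### 7.1 Proof of Theorem 1

It suffices to treat one copy. We prove (i) with $q$ at least a positive absolute constant, and (ii) and (iii) with additive error $O(\varepsilon\log L)$. A constant number of copies then raises $q$ to $1/2$, and a small enough $c$ gives the stated errors.

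We use two standard bounds. For any fixed square-summable $y$ and any point $p$, the vector $u=\sum_{p'}y_{p'}\xi_{p'}$ satisfies
$$\big|\|u\|-\|y\|\big|\le\frac{\|y\|}{200},\qquad|\langle\xi_p,u\rangle-y_p|\le\frac{\|y\|}{200}, \tag{3}$$
except with probability $4e^{-\Omega(R)}\le\varepsilon^{11}$. The first is the Johnson–Lindenstrauss bound for random signs [1], and the second is Hoeffding's inequality.

**Space.** Each of the $2R$ floating point counters takes $O(b+\log\log(nL/\varepsilon))=O(\log(1/\varepsilon))$ bits. The table takes $O(\log(nL/\varepsilon))$ bits. Since $(\log\log(nL))^2=O(\log(nL))$, the total is as claimed.

**(i)** By superposition, the numbers $W/\rho_p$, over keys with $X_k>0$, form a rate-one Poisson process $\gamma_1<\gamma_2<\cdots$. Their keys are independent with law $X/W$, and are independent of the $\gamma_i$. Test (1) depends only on the $\gamma_i$, their sign vectors and $\theta$. Its probability $q$ therefore does not depend on $X$, and its outcome is independent of the winning key.

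With positive absolute probability, $\sum_{i\ge2}(\gamma_1/\gamma_i)^2\le10^{-4}$. Given this, Markov's inequality gives $\|z-\rho_{p^*}\xi_{p^*}\|\le0.02\rho_{p^*}$ with probability at least $3/4$. Then (1) holds, because $0.98/1.02>0.95$.

**(ii)** The ideal draw is invariant under scaling, so take $W=W'=1$. Both winners are $(k,1)$ whenever
$$\min(X_k,X'_k)/\Gamma_{k,1}>\max(X_i,X'_i)/\Gamma_{i,1}\quad\text{for all }i\ne k .$$
Summing over $k$, the winners agree with probability at least
$$\frac{\sum_k\min(X_k,X_k')}{\sum_k\max(X_k,X'_k)}\ge1-\eta .$$
When they agree, the ratios $\langle\xi_{p^*},z\rangle/\|z\|$ and $\langle\xi_{p^*},z'\rangle/\|z'\|$ differ by at most $2\|z-z'\|/\|z\|$. The density of $\theta$ is 20, and $\|z\|\ge\|\rho\|/2$ except with probability $\varepsilon^{11}$. By Jensen's inequality over the signs, the probability that the winners agree but the tests differ is at most
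$$\varepsilon^{11}+\mathbb E\min\{1,\,80\|\rho-\rho'\|/\|\rho\|\}. \tag{4}$$

The norm $\|\rho-\rho'\|$ has the law of $\eta S$, where $S=(\sum_i\gamma_i^{-2})^{1/2}$. For $a>0$,
$$\Pr[S>a]\le\Pr[\gamma_1\le1/a]+a^{-2}\int_{1/a}^\infty\gamma^{-2}\,d\gamma\le2/a .$$
Also $1/\|\rho\|\le1/\rho_{p^*}$. The event $1/\rho_{p^*}\ge j$ has probability $e^{-j}$. Conditioning on it deletes the Poisson points in a fixed region, which can only decrease $\|\rho-\rho'\|$. Hence
$$\Pr\big[\|\rho-\rho'\|>a\|\rho\|\big]\le\sum_{j\ge0}e^{-j}\,\frac{2\eta(j+1)}a\le\frac{6\eta}a .$$
Integrating this tail bounds the expectation in (4) by $O(\eta\log(4/\eta))$.

**(iii)** Let $y(t)$ be the aggregate vector of the expanded stream after $t$ updates, and let $u(t)=\sum_py_p(t)\xi_p$. Write $y,u$ for the final values, and put $B=\|y\|$.

*Step 1: norms.* Except with probability $\varepsilon$, every $\Gamma_{k,1}$ is at least $\varepsilon/n$. Assume this. All exact sums are then bounded by $\mathrm{poly}(nL/\varepsilon)$. Moreover,
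$$\mathbb E[v_{k,1};\ \Gamma_{k,1}\ge\varepsilon/n]\le\ln(n/\varepsilon)+2\le1/\varepsilon .$$
So any fixed prefix of the original stream, with aggregates $X'$ and weight $W'$, satisfies
$$\sum_kX'_kv_{k,1}\le W'/\varepsilon^2,\qquad\max_kX'_kv_{k,1}\ge\varepsilon W',$$
except with further probability $\varepsilon+e^{-1/\varepsilon}$. Apply this to the first and last prefix whose weight lies in each range $[2^i,2^{i+1})$. Recall that $v_{k,j}\le v_{k,1}$ and that $(k,1)$ is updated first. Except with probability $O(\varepsilon\log L)$, we obtain
$$B\ge\varepsilon W,\qquad\|y(t)\|_1\le2D\varepsilon^{-3}\|y(t)\|\le\varepsilon^{-9}\|y(t)\|\quad\text{for all }t. \tag{5}$$

*Step 2: truncation.* Since $\mathbb E\,\Gamma_{k,j}^{-2}=1/((j-1)(j-2))$, the points with $j>D$ contribute to $z$ a vector of expected squared norm at most $W^2/(D-1)$. Its norm is at most $\varepsilon^2W$, except with probability $\varepsilon$. Rounding changes the remaining priorities by at most $WD/\Lambda\le\varepsilon^2W$ in $\ell_1$. Thus $\|z-u\|\le2\varepsilon B$.

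*Step 3: counters.* Fix the seed. Consider a counter with value $C_t$, exact sum $S_t$ and increments $w_t$. The error $C_t-S_t$ is a martingale. Before rounding, the value $C_{t-1}+w_t$ is at most $w_t$ above a representable number, and lies in a gap of length at most $2^{-b}(C_{t-1}+w_t)$. The rounding variance is at most the product of these two quantities. Therefore
$$\mathbb E(C_t-S_t)^2\le2^{-b}\sum_{i\le t}w_iS_i\le2^{-b}S_t^2 .$$
By Kolmogorov's inequality, the relative error exceeds $\varepsilon^{10}$ within a given dyadic range of $S_t$ with probability at most $4\cdot2^{-b}\varepsilon^{-20}$. There are at most $1/\varepsilon$ ranges and at most $1/\varepsilon$ counters. So, except with probability $\varepsilon$, no register overflows and
$$\|\hat z(t)-u(t)\|\le\varepsilon^{10}\|y(t)\|_1\le\varepsilon\|y(t)\|\quad\text{for all }t. \tag{6}$$

*Step 4: the filter.* Condition on the Poisson processes. Call update $t$, to point $p$, *accurate* if (3) holds for $y(t)$ and $p$. By (5), the inaccurate updates have expected total weight at most $\varepsilon^{11}\|y\|_1\le\varepsilon^2B$. Their weight is thus at most $\varepsilon B$, except with probability $\varepsilon$. For accurate updates, (6) shows that (3) holds with $\hat z(t)$ in place of $u(t)$ and $100$ in place of $200$.

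An accurate forwarded update therefore has $y_p(t)\ge\|y(t)\|/12$. Consider those made while $\|y(t)\|\in(2^{-i-1}B,2^{-i}B]$. At the end of this period, each point involved has weight at least $2^{-i}B/24$, and the squares of these weights sum to at most $4^{-i}B^2$. So the weights sum to at most $24\cdot2^{-i}B$. Summing over $i$ and adding the inaccurate updates, the table receives weight at most $49B$. It undercounts by at most $0.05B$.

Conversely, an accurate update with $y_p(t)\ge0.12B$ is always forwarded. The updates to $p$ with $y_p(t)<0.12B$ have total weight below $0.12B$. Taking $c_p=0$ for unstored points, we conclude that
$$y_p-0.18B\le c_p\le y_p\quad\text{for all }p. \tag{7}$$

*Step 5: the output.* Except with probability $5\varepsilon^{11}$, (3) holds at the end for $p^*$ and for the at most four points with $y_p\ge0.49B$.

Suppose $p$ satisfies (2). Its first condition gives $y_p\ge0.49B$, so (3) applies to $p$, and its second condition then gives $y_p\ge0.88B$. Every other coordinate of $y$ is at most $0.48B$. Since $p^*$ has index $j=1$ and rounding changes priorities by at most $\varepsilon B$, it follows that $p=p^*$.

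Conversely, if $p^*$ satisfies the second condition of (2), then $y_{p^*}\ge0.88B$, and (7) gives the first condition.

The algorithm thus computes the ideal draw with $\hat z$ in place of $z$ in (1). As $\|\hat z-z\|\le3\varepsilon B$, the two ratios compared with $\theta$ differ by at most $7\varepsilon$. Both ratios are independent of $\theta$, which separates them with probability at most $140\varepsilon$. The total error is $O(\varepsilon\log L)$. ∎

### 7.2 A Local Linearity Lemma

The remaining proofs place a small Gaussian piece at the start of the stream. The state can remember this piece accurately in only a few directions. We show that the smoothed output is almost constant in all other directions.

Let $d\le Q$, $Q\ge Q_0$ and $\mathcal B=[Q^{11},Q^{13}]^d$. Let
$$Y\sim N(0,Q^2I),\qquad Z\sim N(0,(Q^{20}-Q^2)I)$$
be independent, and write $\{Y\}=Y-\lfloor Y\rfloor$. For $x\in\mathcal B$, the *test stream at $x$* consists of two sorted unit-weight parts, with aggregates
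$$\lfloor Y\rfloor+Q^2\mathbf 1\qquad\text{and}\qquad\lfloor x+Z+\{Y\}\rfloor-Q^2\mathbf 1 .$$
Their sum is $\lfloor x+Y+Z\rfloor$. On the event
$$\mathcal A=\{\|Y\|_\infty\le Q^2,\ \|Z\|_\infty\le Q^{11}/2\},$$
both parts are nonnegative and the length is at most $Q^{15}$. Also $\Pr[\mathcal A^c]\le4Qe^{-Q^2/8}$. The law of the test stream does not depend on the algorithm.

**Lemma 4.** *For every randomized $s$-bit algorithm on keys $[d]$, there is an orthogonal projection $\Pi$ of $\mathbb R^d$ with $\dim\ker\Pi\le(2s+1)/\log Q$ and the following property. Let $\varphi:\mathbb Z^d\to[0,1]$, let $\mathcal O$ be a set of outputs, and let $x\in\mathcal B$. Let $\psi$ indicate that the output on the test stream at $x$ lies in $\mathcal O$. Put*
$$F(x)=\mathbb E\,\varphi(\lfloor x+Q^{10}g\rfloor),\qquad \mathrm{err}(x)=\mathbb E\big[1_{\mathcal A}\,(\varphi(\lfloor x+Y+Z\rfloor)-\psi)^2\big].$$
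*Then $\|\Pi\nabla F(x)\|\le Q\sqrt{\mathrm{err}(x)}+2Q^{-17}$.*

*Proof.* Let $\Xi$ consist of $\{Y\}$, the algorithm's read-only randomness, and its state after the first part. Use the initial state if $\|Y\|_\infty>Q^2$. Define
$$Y^\circ=Y-\mathbb E[Y\mid\Xi],\qquad\Sigma=\mathbb E[Y^\circ Y^{\circ\top}]=\mathbb E[Y^\circ Y^\top]\preceq Q^2I .$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least 1, and let $r=\dim\ker\Pi$. These do not depend on $\varphi$, $\mathcal O$ or $x$.

*Dimension.* Write $H$ for discrete entropy and $h$ for differential entropy. Since $\{Y\}$ lies in the unit cube, $h(\{Y\})\le0$. Hence
$$H(\lfloor Y\rfloor\mid\Xi)\ge H(\lfloor Y\rfloor\mid\{Y\})-s=h(Y)-h(\{Y\})-s\ge\tfrac d2\log(2\pi eQ^2)-s .$$
Let $U$ be independent and uniform on $[0,1)^d$. The difference $\lfloor Y\rfloor-Y^\circ$ is a function of $\Xi$. The Gaussian maximum entropy bound therefore gives
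$$H(\lfloor Y\rfloor\mid\Xi)=h(Y^\circ+U\mid\Xi)\le\tfrac12\log\det\big(2\pi e(\Sigma+I/12)\big).$$
Together these yield $(13/12)^r(Q^2+1/12)^{d-r}\ge Q^{2d}4^{-s}$. Thus
$$Q^r\le(12Q^2/13)^r\le4^s\big(1+1/(12Q^2)\big)^d\le2\cdot4^s .$$

*Gradient.* Put $\Phi=\varphi(\lfloor x+Y+Z\rfloor)$. We evaluate $\mathbb E[Y^\circ\Phi]$ in two ways. Because $\Sigma\preceq Q^2I$, every scalar random variable $V$ satisfies
$$\|\mathbb E[Y^\circ V]\|\le Q\,(\mathbb EV^2)^{1/2}. \tag{8}$$

Extend $\psi$ outside $\mathcal A$ by running the second part from the state in $\Xi$ when $\|Z\|_\infty\le Q^{11}/2$, and setting $\psi=0$ otherwise. Then $\psi$ is a function of $\Xi$, $Z$ and the later coin tosses. The last two are independent of $(Y,\Xi)$, so $\mathbb E[Y^\circ\psi]=0$. By (8),
$$\|\mathbb E[Y^\circ\Phi]\|\le Q\big(\sqrt{\mathrm{err}(x)}+\sqrt{\Pr[\mathcal A^c]}\big)\le Q\sqrt{\mathrm{err}(x)}+Q^{-17}. \tag{9}$$

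Next expand $\Phi$ in Hermite polynomials of $(Y+Z)/Q^{10}$. Its degree-one part is $\langle\nabla F(x),Y+Z\rangle$. The standard Gaussian vectors $Y/Q$ and $(Y+Z)/Q^{10}$ have correlation $Q^{-9}$. By Mehler's formula, conditioning on $Y$ multiplies the $L^2$ norm of the degree-$j$ part by $Q^{-9j}$, and preserves orthogonality between degrees. Thus
$$\mathbb E[\Phi\mid Y]=F(x)+\langle\nabla F(x),Y\rangle+V,\qquad(\mathbb EV^2)^{1/2}\le Q^{-18}.$$
Since $Z$ is independent of $(Y,\Xi)$, we get $\mathbb E[Y^\circ\Phi]=\Sigma\nabla F(x)+\mathbb E[Y^\circ V]$. Now (8), (9) and $\|\Pi\nabla F\|\le\|\Sigma\nabla F\|$ give the claim. ∎

### 7.3 Proof of Theorem 2

Apply Lemma 4 with $d=n$. Let the rows of $A_0$ be an orthonormal basis of $\ker\Pi$. Obtain $A$ by rounding the entries of $Q^{10}A_0$ to the nearest integers.

Fix a set $\mathcal O$ of outputs and let $\varphi=1[f\in\mathcal O]$. Then $\mathrm{err}(x)\le Q^{-40}$, so $\|\Pi\nabla F\|\le3Q^{-17}$ throughout $\mathcal B$. Gaussian smoothing also gives $\|\nabla F\|\le Q^{-10}$.

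Suppose $X,X'\in\{0,\dots,Q-1\}^n$ satisfy $AX=AX'$. The points $x=Q^{12}X+Q^{11}\mathbf 1$ and $x'=Q^{12}X'+Q^{11}\mathbf 1$ lie in $\mathcal B$. Their difference $v$ satisfies
$$\|v\|\le Q^{13.5},\qquad\|(I-\Pi)v\|=\|(A_0-Q^{-10}A)v\|\le Q^{-9}\|v\|\le Q^{4.5}.$$
Integrating along the segment from $x$ to $x'$,
$$|F(x)-F(x')|\le3Q^{-3.5}+Q^{-5.5}\le Q^{-3}.$$
This holds for every $\mathcal O$, so $f(\tilde X)$ and $f(\tilde X')$ are within total variation distance $Q^{-3}$. The decoder takes the first $X'$ in the box with the given sketch and samples $f(\tilde X')$. ∎

### 7.4 Proof of Theorem 3

Use only the keys $[Q]$, and put $r=\lceil(2s+1)/\log Q\rceil$. We may assume $r\le\log Q$, since otherwise the conclusion holds. The plan is to describe $J$ random keys with $O(r(J+\log\log Q))$ bits, in a way that reveals $\Omega(J\log Q)$ bits about them.

**Step 1: the smoothed output.** For a seed $\omega$, let $\varphi_k(X)$ be the probability of output $k$ on the sorted unit-weight stream with aggregates $X$. Set it to zero for inadmissible $X$. Apply Lemma 4 with the seed fixed, taking $\varphi=\varphi_k$ and $\mathcal O=\{k\}$.

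This gives one projection $\Pi$ and functions $F_k\ge0$ with $\sum_kF_k\le1$, all depending on $\omega$. Let $\mathrm{err}_\omega(x)$ be the sum of the error terms over $k$. For $x\in\mathcal B$,
$$\|\Pi\nabla F_k(x)\|\le Q\sqrt{\mathrm{err}_\omega(x)}+2Q^{-17}. \tag{10}$$
A test stream is a reordering of the sorted stream with the same aggregates. Stability and Jensen's inequality therefore give
$$\mathbb E_\omega\,\mathrm{err}_\omega(x)\le2\delta\quad\text{for each fixed }x\in\mathcal B. \tag{11}$$
We will apply (11) only to points chosen independently of $\omega$.

**Step 2: the inputs.** Put
$$t=200rJ\le Q/2,\qquad\alpha=\frac1{2000t^2},\qquad N=Q^{13}/2 .$$
Independently of $\omega$, choose a uniform $t$-subset $T\subset[Q]$. Then choose a tuple $\kappa=(k_1,\dots,k_J)$ of independent uniform keys outside $T$. Let $u$ be uniform on the cube $\mathcal U=[0,1/(20t)]^T$, viewed as a subset of $\mathbb R^Q$. With $e_k$ the standard basis vectors, define
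$$b_j(\kappa)=\sum_{i\ge j}20^{\,j-i}e_{k_i},\qquad x(b,u)=Q^{11}\mathbf 1+N(b+u),\qquad P_k(b)=\mathbb E_uF_k(x(b,u)).$$
All points $x(b,u)$ used below lie in $\mathcal B$, and $\sum_kP_k(b)\le1$.

Since $1/(1+1/19+1/20)>0.9$, key $k_j$ holds at least $0.9$ of the weight of $\lfloor x(b_j(\kappa),u)+Q^{10}g\rfloor$, except with probability $o(1)$ as $Q\to\infty$. The accuracy hypothesis gives $\mathbb E\,P_{k_j}(b_j(\kappa))\ge0.33$. Hence
$$\Pr\big[P_{k_j}(b_j(\kappa))\ge0.1\big]\ge0.23. \tag{12}$$

**Step 3: signatures.** The vectors $a_k=(I-\Pi)e_k$ span a space of dimension at most $r$. Call $k\notin T$ *good* if $a_k=\sum_{i\in T}w_ia_i$ for some $w\in\mathbb R^T$ with $\|w\|\le1$. Let $w(k)$ be the solution of least norm. All the $w(k)$ lie in the row space of the matrix $(a_i)_{i\in T}$, which has dimension at most $r$.

Most keys are good. To see this, fix $\omega$ and the set $T\cup\{k\}$. Let $M$ be the orthogonal projection onto the row space of the matrix formed by its $t+1$ columns. The vector $(I-M)e_k$ is a linear dependence among those columns. Its $k$th entry and its squared norm both equal $1-M_{kk}$. If $M_{kk}\le1/2$, it expresses $a_k$ through the other columns with
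$$\|w\|^2=M_{kk}/(1-M_{kk})\le1 .$$
Since $\operatorname{tr}M\le r$, at most $2r$ of the $t+1$ equally likely choices of $k$ fail. So all keys of $\kappa$ are good, except with probability $2rJ/(t+1)\le0.01$. In that case we call $\kappa$ good.

For a good tuple, put $w_j(\kappa)=\sum_{i\ge j}20^{\,j-i}w(k_i)$. The *signature* $w_1(\kappa)$ lies in a ball of radius 2 and dimension at most $r$. Partition this ball into at most $(9\cdot20^J/\alpha)^r$ cells of diameter at most $\alpha20^{-J}$. Let $\mathcal C$ be the cell of the signature, or a special symbol if $\kappa$ is not good. Then
$$H(\mathcal C\mid\omega,T)=O\big(r(J+\log\log Q)\big). \tag{13}$$

**Step 4: close signatures give close outputs.** Define
$$\mathcal E=\sum_{j,\kappa,\kappa'}\int_0^1\mathbb E_u\sqrt{\mathrm{err}_\omega\big(x((1-\lambda)b_j(\kappa)+\lambda b_j(\kappa'),\,u)\big)}\;d\lambda ,$$
where the sum runs over all levels and all pairs of tuples outside $T$. None of these points depends on $\omega$. By (11),
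$$\mathbb E\,\mathcal E\le JQ^{2J}\sqrt{2\delta}\le2Q^{-18}.$$
So $\mathcal E\le Q^{-16}$, except with probability $2Q^{-2}$. Fix $\omega$ and $T$ for which this holds.

Let $\kappa,\kappa'$ be good tuples in the same cell that agree in their first $j-1$ entries. Write $b=b_j(\kappa)$ and $b'=b_j(\kappa')$. We claim that
$$P_k(b')\ge P_k(b)-0.02\quad\text{for every }k. \tag{14}$$

The vector
$$\Delta=w_j(\kappa)-w_j(\kappa')=20^{\,j-1}\big(w_1(\kappa)-w_1(\kappa')\big)$$
is supported on $T$ and has norm at most $\alpha$. Put $v=b'-b+\Delta$. The definition of $w(k)$ gives $(I-\Pi)v=0$. Also $\|v\|\le3$.

The probability that $u+\Delta\notin\mathcal U$ is at most $20t\|\Delta\|_1\le0.01$. For every other $u$, convexity gives $u+\lambda\Delta\in\mathcal U$ for all $\lambda\in[0,1]$. By translation invariance of volume, every nonnegative function $G$ on $\mathcal U$ satisfies
$$\mathbb E_u\big[1_{u+\Delta\in\mathcal U}\;G(u+\lambda\Delta)\big]\le\mathbb E_uG(u). \tag{15}$$
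This removes the dependence on the shift $\Delta$, which was chosen using the seed.

Integrate (10) along the segment from $x(b,u)$ to $x(b',u+\Delta)$, whose displacement is $Nv$. Apply (15) both at the endpoint and along the segment. This gives
$$P_k(b)\le0.01+P_k(b')+3N\big(Q\mathcal E+2Q^{-17}\big).$$
The last term is $O(Q^{-2})$, which proves (14).

**Step 5: counting information.** Given $\omega$, $T$, $\mathcal C$ and $k_1,\dots,k_{j-1}$, let $\kappa'$ be the first good tuple with this cell and prefix. List the keys $k$ with $P_k(b_j(\kappa'))\ge0.08$. Use the empty list if $\mathcal C$ is the special symbol.

The list has at most 12 members. By (12), (14) and the exceptional probabilities in Steps 3 and 4, it contains $k_j$ with probability at least $0.2$. Therefore
$$H(k_j\mid\omega,T,\mathcal C,k_1,\dots,k_{j-1})\le1+\log12+0.8\log(Q-t).$$
On the other hand, $H(\kappa\mid\omega,T)=J\log(Q-t)$. The chain rule and (13) give
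$$J\big(0.2\log(Q/2)-5\big)\le O\big(r(J+\log\log Q)\big).$$
Thus $r=\Omega\big(J\log Q/(J+\log\log Q)\big)$, which tends to infinity with $Q$. Since $2s+1>(r-1)\log Q$, the theorem follows. ∎

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[3] V. Braverman, S. Chestnut, N. Ivkin, J. Nelson, Z. Wang, D. Woodruff. BPTree: an $\ell_2$ heavy hitters algorithm using constant memory. *PODS*, 2017.

[4] V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir. Lower bounds for pseudo-deterministic counting in a stream. arXiv:2303.16287, 2023.

[5] K. Brewer, L. Early, S. Joyce. Selecting several samples from a single population. *Australian J. Statistics*, 1972.

[6] E. Cohen. Stream sampling for frequency cap statistics. *KDD*, 2015.

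[7] E. Cohen, H. Kaplan, S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *PVLDB*, 2009.

[8] E. Cohen, R. Pagh, D. Woodruff. WOR and $p$'s: sketches for $\ell_p$-sampling without replacement. *NeurIPS*, 2020.

[9] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[10] K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[11] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *JACM*, 2007.

[12] N. Duffield, Y. Xu, L. Xia, N. Ahmed, M. Yu. Stream aggregation through order sampling. *CIKM*, 2017. arXiv:1703.02693.

[13] C. Estan, G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM*, 2002.

[14] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms*, 2010.

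[15] S. Goldwasser, O. Grossman, S. Mohanty, D. Woodruff. Pseudo-deterministic streaming. *ITCS*, 2020.

[16] O. Grossman, M. Gupta, M. Sellke. Tight space lower bound for pseudo-deterministic approximate counting. *FOCS*, 2023.

[17] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

[18] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[19] S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 2010.

[20] R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018. arXiv:1808.05497.

[21] R. Jayaram, D. Woodruff. Towards optimal moment estimation in streaming and distributed models. *APPROX*, 2019.

[22] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

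[23] H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.

[24] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.

[25] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[26] J. Misra, D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.

[27] R. Morris. Counting large numbers of events in small registers. *CACM*, 1978.

[28] R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

[29] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. *SIGMOD*, 2018.
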